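\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\Da}{\mathcal D_\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Exceptional sets of values]{Exceptional sets of values in a uniqueness theorem for analytic functions and in the denoising problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A signal is often observed with errors of which only the set of possible values is known. This leads to uniqueness theorems in which an analytic function tends to a set rather than to zero. Let $f$ have a finite Dirichlet integral with weight $(1-|z|)^\alpha$, $0\le\alpha<1$. Suppose that on a boundary set of positive $t\log(1/t)$ Hausdorff measure the non-tangential limits of $f$ lie in a compact set $K$ of zero $(\log\log 1/r)^{-p}$ Hausdorff measure. We prove that $f$ must be constant if $p<\log 2/\log\frac{4}{3-\alpha}$, and we construct a counterexample for every $p$ above this number. As an application we find the critical exponent for the size of a set of non-random errors that can be removed, together with random noise of known law, from such a signal vanishing at the origin.
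\end{abstract}

\maketitle

\section{Introduction}

For $0\le\alpha<1$ let $\Da$ be the class of analytic functions in the unit disk $\D$ with
\[
\int_\D|f'(z)|^2(1-|z|)^\alpha\,dA(z)<\infty .
\]
Suppose that points $z_n$ accumulate non-tangentially at every point of a set $E$ on the unit circle $\T$, and that $E$ has positive Hausdorff measure for some gauge $h(t)=o(t\log\frac1t)$. By a theorem of A.~Vagharshakyan \cite{V}, a function $f\in\Da$ with $f(z_n)\to0$ vanishes identically. We ask how far the last condition can be relaxed: for which compact sets $K$ does $\dist(f(z_n),K)\to0$ force $f$ to be constant?

If $E$ has positive length, every $K$ of zero logarithmic capacity will do. This is the classical theorem of Privalov, Frostman, Nevanlinna and Tsuji, see \cite{Ts}. We show that under Vagharshakyan's hypothesis this is false, and that the right scale of gauges for $K$ is $(\log\log\frac1r)^{-p}$. The critical exponent is
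\begin{equation}\label{pa}
p_\alpha=\frac{\log2}{\log\frac4{3-\alpha}},
\end{equation}
which is $2.409\ldots$ for the Dirichlet space. For $p<p_\alpha$ every compact set of zero measure is admissible, and for $p>p_\alpha$ some are not. We do not decide the case $p=p_\alpha$. In the corresponding de-noising problem the critical exponent is $p_\alpha/2$.

The earlier uniqueness theorems for $\Da$ on sets of zero length that we know concern a one-point set $K$. See Carleson \cite{C1}, Maz'ya and Havin \cite{MH}, Kellay \cite{Ke}, and also \cite{BEK}. The integral $\int dt/h(t)$, which enters our proof, is familiar from the study of Beurling--Carleson sets \cite{BBC}. For univalent $f$ the size of $f(E)$ was studied by Makarov \cite{Ma}.

The number \eqref{pa} comes from an estimate, uniform in $W$, for the mean proximity of a H\"older analytic function to a finite set $W$ (Lemma \ref{prox}). Its proof uses Ahlfors' method of conformal metrics \cite{A1}. The example is built by attaching analytic disks, an idea of Poletsky \cite{Pol} and of Bu and Schachermayer \cite{BS}. Our disks are pieces of the modular covering.

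\section{Auxiliary results}

We begin with notation. Throughout,
\[
s=\frac{1-\alpha}2,\qquad \gamma=\frac2{1+s},\qquad\text{so that}\qquad p_\alpha=\frac{\log 2}{\log\gamma}.
\]
Normalized length on $\T$ is $m$, the open disk is $B(w,r)$, and $A(t)$ is the open $t$-neighbourhood of a set $A$ in the plane. For a function on $\T$ put $\|g\|_s^2=\sum(1+|j|)^{2s}|\hat g(j)|^2$. For analytic $f$ this quantity is comparable to $|f(0)|^2+\int_\D|f'|^2(1-|z|)^\alpha dA$.

\begin{definition}
For a gauge $h$ let $M_h(E)$ be the infimum of $\sum h(r_i)$ over all countable covers of $E$ by disks of radii $r_i$. Let $N_K(r)$ be the least number of disks of radius $r$ covering $K$. For $a\ge0$, $p>0$ and small arguments put
\[
h_a(t)=t\log\frac1t\Big(\log\log\frac1t\Big)^{-a},\qquad
\varphi_p(r)=\Big(\log\log\frac1r\Big)^{-p}.
\]
We continue $h_a$ so that it increases and $h_a(t)/t$ does not increase, and we put $\varphi_p(r)=1$ for $r\ge e^{-e}$.
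\end{definition}

\begin{definition}
A sequence $\{z_n\}\subset\D\setminus\{0\}$ \emph{approaches} $E\subset\T$ if $|z_n|\to1$ and each $\zeta\in E$ satisfies $|\zeta-z_n/|z_n||<2(1-|z_n|)$ for infinitely many $n$.
\end{definition}

The first three lemmas serve the uniqueness theorem. The first one reduces it to H\"older functions.

\begin{lemma}\label{red}
Let $f\in\Da$, $0<\beta<s$, $a\ge0$ and $\eps>0$. There are a closed set $F\subset\T$ with $M_{h_a}(\T\setminus F)<\eps$ and a bi-Lipschitz conformal map $\omega$ of $\D$ onto a domain $\Omega\subset\D$ with $F\subset\partial\Omega$, such that $f\circ\omega$ is H\"older of order $\beta$. At each $\zeta\in F$ the function $f$ has the non-tangential limit $(f\circ\omega)(\omega^{-1}(\zeta))$.
\end{lemma}

\begin{proof}
Call $z$ bad if $|f'(z)|>(1-|z|)^{\beta-1}$, and put $\sigma=2\beta+\alpha<1$. By subharmonicity, the disk $B(z,(1-|z|)/4)$ about a bad point contributes at least $c(1-|z|)^\sigma$ to the weighted Dirichlet integral. Hence the bad points with $2^{-i-1}<1-|z|\le2^{-i}$ are covered by $C2^{i\sigma}$ disks of radius $2^{-i}$.

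Fix $\max(\sigma,\frac12)<\kappa<\kappa'<1$. Let $F$ consist of those $\zeta\in\T$ for which $|\zeta-z|\ge(1-|z|)^\kappa$ for all bad $z$ with $1-|z|\le2^{-i_0}$. For large $i_0$ it is non-empty, and
\[
M_{h_a}(\T\setminus F)\le C\sum_{i\ge i_0}2^{i\sigma}h_a(2^{1-i\kappa})<\eps .
\]
Put $\delta=0$ on $F$, and on a complementary arc $u<\vartheta<v$ put
\[
\delta(\vartheta)=\frac1{10}\Big(\frac{(\vartheta-u)(v-\vartheta)}{v-u}\Big)^{1/\kappa'}.
\]
The derivative of $\delta$ is H\"older continuous. By the Kellogg--Warschawski theorem \cite[Theorem 3.5]{Pom}, a conformal map $\omega$ onto $\Omega=\{re^{i\vartheta}:r<1-\delta(\vartheta)\}$ has a continuous non-vanishing derivative on $\overline\D$, and so it is bi-Lipschitz.

For $z\in\Omega$ we have $\dist(z,F)\le C(1-|z|)^{\kappa'}$, so $\Omega$ has no bad points close to $\T$. Thus
\[
|f'(z)|\le C(1-|z|)^{\beta-1}\le C\dist(z,\partial\Omega)^{\beta-1},\qquad z\in\Omega,
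\]
and $f\circ\omega$ is H\"older by the Hardy--Littlewood criterion. Finally, near its vertex every Stolz angle at a point of $F$ lies in $\Omega$.
\end{proof}

Fix $0<\theta<1$ and put $b=2^{1-\theta}-1$. For a finite set $V$ with $|V|$ points and an analytic function $f$ write $n_V(w,\rho)=|V\cap B(w,\rho)|$ and
\[
\Psi_V(w)=\int_0^1n_V(w,\rho)^\theta\frac{d\rho}\rho,\qquad
Y_V(z)=\log^+\frac{(1-|z|^2)|f'(z)|}{\dist(f(z),V)}.
\]

\begin{lemma}\label{super}
Let $f$ be analytic and non-constant in $\D$, with $|f|\le\frac14$. Let $V\subset B(0,\frac12)$ be finite and non-empty. There is a superharmonic function $u$ in $\D$ such that, wherever $f(z)\notin V$,
\[
-Y_V(z)-C\log(2|V|)\le\frac{u(z)-\Psi_V(f(z))}{|V|^\theta}-b\log(1-|z|^2)\le C\log(2|V|).
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $L(n)=(n^\theta-b|V|^\theta)^+$. Let $d_k(w)$ be the distance from $w$ to the $k$-th nearest point of $V$. Since $n^\theta=\min(n^\theta,b|V|^\theta)+L(n)$, for $|w|\le\frac14$ we have
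\begin{equation}\label{split}
\Psi_V(w)=\sum_{k=1}^{|V|}e_k\log\frac1{d_k(w)}+\int_0^1L(n_V(w,\rho))\frac{d\rho}\rho ,
\end{equation}
where $e_k\ge0$ and $\sum e_k=b|V|^\theta$. We treat the two terms separately.

Put $\varrho_k(w)^2=\sum_{v\in V}(|w-v|^2+d_k(v)^2)^{-1}$. The function $d_k$ is $1$-Lipschitz. So each summand is at most $2d_k(w)^{-2}$, and the summand of the point nearest to $w$ is at least $\frac15d_k(w)^{-2}$. Hence
\[
5^{-1/2}\le\varrho_kd_k\le(2|V|)^{1/2}.
\]
From $\Delta(|w|^2+c)^{-1}\le4(|w|^2+c)^{-2}$, $c\ge0$, we get $\Delta\log\varrho_k\le2\varrho_k^2$ wherever $\varrho_k$ is finite. We claim that
\[
u_k=\min\Big(\log\big[(1-|z|^2)\varrho_k(f)\big],\ \log\frac1{|f'|}\Big)
\]
is superharmonic. The second entry is superharmonic everywhere. The Laplacian of the first is at most $2\varrho_k(f)^2|f'|^2-4(1-|z|^2)^{-2}$. This is negative near every point where the first entry is finite and does not exceed the second. Near all other points $u_k$ equals the second entry; at a pole of $\varrho_k(f)$ this is because $\varrho_k(f)|f'|\to\infty$. The claim follows. Moreover,
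\begin{equation}\label{uk}
-Y_V-1\le u_k-\log\frac{1-|z|^2}{d_k(f)}\le\log(2|V|).
\end{equation}

Next, $L(n_1)+L(n_2)\le L(n)$ if $n=n_1+n_2\le|V|$. This is clear if one of the terms vanishes. Otherwise it follows from
\[
n_1^\theta+n_2^\theta\le2^{1-\theta}n^\theta\le n^\theta+b|V|^\theta .
\]
Call $Q\subset V$ a cluster if, for some $\rho\ge0$, it is a component of the graph that joins the points of $V$ at distance at most $\rho$. Two clusters are nested or disjoint. Put $c_Q=L(|Q|)-\sum L(|Q'|)$, the sum being over the maximal proper subclusters of $Q$. Then $c_Q\ge0$ and $\sum_{Q'\subseteq Q}c_{Q'}=L(|Q|)$. Choose $v_Q\in Q$ and put $\ell_Q(w)=\max(|w-v_Q|,\diam Q)$. The function $H=\sum_Qc_Q\log(1/\ell_Q)$ is superharmonic, and
\[
L\Big(n_V\Big(w,\frac\rho{2|V|}\Big)\Big)\le\sum_{\ell_Q(w)<\rho}c_Q\le L(n_V(w,2\rho)).
\]
The right inequality holds because all the clusters in the sum lie in $B(w,2\rho)$. For the left one, the points of $V$ in $B(w,\rho/(2|V|))$ lie in one cluster of diameter at most $\rho(|V|-1)/|V|$, and all its subclusters occur in the sum.

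Integrating against $d\rho/\rho$, we see that $H$ differs from the integral in \eqref{split} by at most $|V|^\theta\log(2|V|)$. By \eqref{uk}, the function $u=\sum e_ku_k+H\circ f$ is as required.
\end{proof}

For a non-constant bounded analytic function the integral in the next lemma is $O(N)$. Smoothness lowers the exponent.

\begin{lemma}\label{prox}
Let $f$ be non-constant, analytic in $\D$ and H\"older of order $\beta\in(0,1)$ on $\overline\D$. Let $\log_2\frac2{1+\beta}<\theta<1$. Then for every set $W\subset\C$ of $N\ge1$ points
\[
\int_\T\log^+\frac1{\dist(f,W)}\,dm\le CN^\theta,
\]
where $C$ depends only on $f$, $\beta$ and $\theta$.
\end{lemma}

\begin{proof}
Since $\theta$ can be decreased, it is enough to obtain the bound $CN^\theta\log^2(2N)$. We may assume $|f|\le\frac14$. We may also assume $W\subset B(0,\frac12)$, as the other points contribute at most $\log4$. The condition on $\theta$ means that $b<\beta$. Fix $b<\beta_1<\beta$ and $\beta_1/\beta<\kappa<1$, and put $\eps=(\beta_1-b)/3$.

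\emph{Choice of circles.} For $w\in W$ write $\log(1/|f-w|)$ as the Green potential of the zeros $a_l$ of $f-w$ plus the Poisson integral of a measure $\sigma\ge0$. Fix two points at which $f$ takes different values. At one of them $|f-w|\ge c$, so $\sum(1-|a_l|)+\sigma(\T)\le C$ uniformly in $w$. Therefore
\begin{equation}\label{one}
\int_\T\log\frac1{|f(r\zeta)-w|}\,dm(\zeta)\le C,\qquad \tfrac12\le r<1 .
\end{equation}
Also
\[
\frac{|f'(z)|}{|f(z)-w|}\le\sum_l\frac{1-|a_l|^2}{|z-a_l||1-\bar a_lz|}+\int_\T\frac{2\,d\sigma(\zeta)}{|\zeta-z|^2}.
\]
The area integral of $(|z-v||1-\bar vz|)^{-1}$ over the ring $t<1-|z|<2t$ is bounded uniformly in $t$ and $v\in\overline\D$, because there $|1-\bar vz|\ge\max(t,|z-v|)$. Hence for $j\ge2$ we can choose $r_j$ with $e^{-j^2}<1-r_j<2e^{-j^2}$ such that $f_j(\zeta)=f(r_j\zeta)$ omits $W$ on $\T$ and $Y_j(\zeta)=Y_W(r_j\zeta)$ satisfies
\begin{equation}\label{Y}
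\int_\T e^{Y_j}\,dm\le CN .
\end{equation}
Put
\[
\delta_j=e^{-\beta_1j^2},\qquad
\nu_j(\zeta)=n_W(f_j(\zeta),\delta_j)^\theta,\qquad
B_j(\zeta)=\int_0^{\delta_j}n_W(f_j(\zeta),\rho)^\theta\frac{d\rho}\rho .
\]
Denote the means of $\nu_j$ and $B_j$ over $\T$ by $\bar\nu_j$ and $\bar B_j$. By \eqref{one}, $\bar B_j\le CN$. Below $j\ge j_0=\lceil C_0\log(2N)\rceil$, where $C_0$ is a large constant.

\emph{Passage to the next circle.} Fix $\zeta\in\T$ and let $V=W\cap B(f_j(\zeta),\delta_j)$. Then $|V|^\theta=\nu_j(\zeta)$ and
\[
\Psi_V(f_j(\zeta))=B_j(\zeta)+\beta_1j^2\nu_j(\zeta).
\]
Let $P$ denote the Poisson integral at the point $(r_j/r_{j+1})\zeta$. We use Lemma \ref{super} in the disk $|z|\le r_{j+1}$, together with $Y_V\le Y_W$ and $Y_{j+1}\le\eps j+e^{Y_{j+1}-\eps j}$. This gives
\begin{multline}\label{up}
P[\Psi_V(f_{j+1})]\le B_j(\zeta)+\big(\beta_1j^2+2bj+\eps j+C\log(2N)\big)\nu_j(\zeta)\\
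+Ne^{-\eps j}P[e^{Y_{j+1}}].
\end{multline}
If $|\zeta'-\zeta|\le e^{-\kappa j^2}$, the H\"older condition gives $|f_{j+1}(\zeta')-f_j(\zeta)|\le\delta_j/2$. Then
\[
B(f_{j+1}(\zeta'),\delta_{j+1})\subset B(f_j(\zeta),\delta_j)\subset B(f_{j+1}(\zeta'),2\delta_j).
\]
Splitting the integral that defines $\Psi_V$ at $\delta_{j+1}$ and $2\delta_j$, we obtain
\begin{equation}\label{down}
\Psi_V(f_{j+1}(\zeta'))\ge B_{j+1}(\zeta')+2\beta_1j\,\nu_{j+1}(\zeta')+(\beta_1j^2-1)\nu_j(\zeta).
\end{equation}
Both \eqref{up} and \eqref{down} hold trivially if $V$ is empty. The remaining points $\zeta'$ carry Poisson mass at most $Ce^{-(1-\kappa)j^2}$, and there we use $\Psi_V\ge0$.

Insert \eqref{down} into \eqref{up} and integrate in $\zeta$. The kernel is symmetric in $\zeta$ and $\zeta'$, so the omitted mass costs at most $CNj^2e^{-(1-\kappa)j^2}$. The terms $\beta_1j^2\bar\nu_j$ cancel, and for large $C_0$ we get
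\[
\bar B_{j+1}+2\beta_1j\,\bar\nu_{j+1}\le\bar B_j+(2b+2\eps)j\,\bar\nu_j+CN^2e^{-\eps j}.
\]
Sum these inequalities over $j_0\le j\le J$ and let $J\to\infty$. Since $2\beta_1(j-1)-(2b+2\eps)j\ge\eps j$, the result is
\begin{equation}\label{sum}
\eps\sum_{j>j_0}j\,\bar\nu_j\le\bar B_{j_0}+2j_0N^\theta+1 .
\end{equation}

\emph{Conclusion.} We have
\[
B_{j_0}(\zeta)\le N^\theta\log\frac1{\dist(f_{j_0}(\zeta),W)}
\le N^\theta\Big(Y_{j_0}(\zeta)+\log\frac1{|f'(r_{j_0}\zeta)|}+j_0^2\Big).
\]
By \eqref{Y} and the subharmonicity of $\log|f'|$, it follows that $\bar B_{j_0}\le CN^\theta j_0^2$. Finally, $\dist(f(\zeta),W)<\delta_j/2$ implies $\nu_j(\zeta)\ge1$. Thus
\[
\int_\T\log\frac1{\dist(f,W)}\,dm\le\log\frac2{\delta_{j_0+1}}+\beta_1\sum_{j>j_0}(2j+1)\bar\nu_j,
\]
and by \eqref{sum} this is at most $CN^\theta j_0^2$.
\end{proof}

The remaining lemmas serve the example. Their constants depend only on $\alpha$.

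\begin{definition}\label{pat}
Let $T\subset\{-1,1\}$ and $0<\tau<1$. A function $G$, analytic for $|z|<1+\tau$, is a \emph{pattern} with target $T$ and parameters $(y,\tilde y,\tau,\sigma)$ if the following conditions hold.
\begin{enumerate}
\item $G(0)=0$ and $\sup|G|+\|G\|_s\le y^4e^y$.
\item $G$ has an analytic right inverse on $B(0,c_0)$ with $|G^{-1}(w)|\le|w|/c_0$. Here $c_0$ is a fixed small absolute constant.
\item There is a closed set $Z\subset\T$ with $m(Z)\ge\sigma$ such that $\dist(G,T)\le e^{-\tilde y}$ on $Z(\tau)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{onept}
For large $y$ there is a pattern with target $\{-1\}$ and parameters $(y,\ y-C,\ \frac12y^{-2},\ \frac12-\frac1y)$.
\end{lemma}

\begin{proof}
Take $r=1-y^{-2}$ and $G(z)=\exp(\frac{4y}\pi\arctan rz)-1$. The function $\operatorname{Re}\frac4\pi\arctan z$ has boundary values $1$ and $-1$ on the right and left halves of $\T$. So $|G|\le e^y+1$, and $|G'|\le Cy^3e^y$ on $\T$. This gives (1), and (2) follows from the explicit inverse. Let $Z$ be the left half of $\T$ with an arc of length $1/y$ removed at each end. For $z\in Z(\frac12y^{-2})$ the right half has harmonic measure $O(1/y)$ at $rz$. This gives (3).
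\end{proof}

With two target points, the product $\sigma\tilde y$ can be made almost $\gamma y$.

\begin{lemma}\label{twopt}
For large $y$ and $1\le\Lambda\le y^{1/5}$ there is a pattern with target $\{-1,1\}$ and parameters $(y,\ \gamma\Lambda y-C,\ e^{-C_1y},\ \frac1{\Lambda+2})$.
\end{lemma}

\begin{proof}
Let $\Pi:\D\to\C\setminus\{\pm1\}$ be a universal covering with $\Pi(0)=0$, and put $d=-\log\dist(\Pi,\{\pm1\})$. We use two standard properties of the modular function. The first is the estimate of the hyperbolic metric \cite[Chapter 1]{A2}:
\begin{equation}\label{hyp}
(1-|z|)|\Pi'|\asymp(1+|d|)e^{-d}.
\end{equation}
The second is that the cusps at $\pm1$ lift to disjoint horodisks $\{P_i>1\}$ not containing $0$, where $P_i=c_i(1-|z|^2)/|\zeta_i-z|^2$, and that $\{d\ge y/2\}\subset\bigcup_i\{P_i>cy\}$ for large $y$. On a circle $|z|=R$ the set $\{P_i>L\}$ is the arc
\[
4R\sin^2\frac{\arg(z/\zeta_i)}2<\frac{c_i(1-R^2)}L-(1-R)^2 .
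\]
For $L\ge1$ its length is at most $CL^{-1/2}$ times its length for $L=1$. Consequently
\begin{equation}\label{cusp}
m\{\zeta:d(R\zeta)\ge y/2\}\le Cy^{-1/2}.
\end{equation}

Consider the harmonic function
\[
U=-\frac{1-s}2\log|1-\Pi^2|-s\log\Big|\frac{\Pi'}{\Pi'(0)}\Big|,\qquad U(0)=0 .
\]
Since $-\log|1-\Pi^2|=d+\min(d,0)+O(1)$, the estimate \eqref{hyp} gives
\begin{equation}\label{U}
U=\min(d,d/\gamma)-s\log(1+|d|)+s\log(1-|z|)+O(1).
\end{equation}
Put $R=1-e^{-2y/s}$. Let $\Omega$ be the component of $\{|z|<R:\ -y<U<\Lambda y\}$ containing $0$. It is simply connected by the maximum principle, and it contains $B(0,\frac12)$. Let $\omega:\D\to\Omega$ be conformal, with $\omega(0)=0$. By \eqref{U},
\begin{equation}\label{onO}
e^{-d}\le Ce^y(1-|z|)^s,\qquad |d|\le C\Lambda y\qquad\text{on }\overline\Omega .
\end{equation}
Thus $|\Pi\circ\omega|\le Ce^y$. By Schwarz's lemma, \eqref{hyp} and the identity $2s+\alpha=1$,
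\begin{align*}
\int_\D|(\Pi\circ\omega)'|^2(1-|z|)^\alpha dA&\le\int_\Omega|\Pi'|^2(1-|z|)^\alpha dA\\
&\le C\Lambda^2y^2e^{2y}\int_{|z|<R}\frac{dA}{1-|z|}\le C\Lambda^2y^3e^{2y}.
\end{align*}
Put $\tau=e^{-C_1y}$, $r=1-2\tau$ and $G(z)=\Pi(\omega(rz))$. We have proved (1). Property (2) holds because $|\omega^{-1}(z)|\le2|z|$ on $B(0,\frac12)$.

To prove (3), let $u=U\circ\omega$. By \eqref{onO}, $d\ge y-C$ on $\partial\Omega\cap\{|z|=R\}$. By \eqref{cusp} and monotonicity in the domain, this set has harmonic measure at most $Cy^{-1/2}$ in $\Omega$ at $0$. On the rest of $\partial\Omega$ the function $U$ equals $-y$ or $\Lambda y$. Since $u(0)=0$,
\[
m\{\zeta\in\T:u(\zeta)=\Lambda y\}\ge\frac1{\Lambda+1}-Cy^{-1/2}.
\]
From \eqref{hyp} we get $|\nabla d|\le C(1+|d|)/(1-|z|)$. Hence $|d|$, $|U|$ and $|\nabla U|$ are at most $C(1-|z|)^{-C}$, and the Dirichlet integral of $u$ is at most $e^{Cy}$. For large $C_1$, therefore,
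\[
\int_\T|u(\zeta)-u(r\zeta)|^2dm\le(1-r)\sum|j||\hat u(j)|^2\le\frac1y .
\]
So the set $Z=\{\zeta:u(r\zeta)\ge\Lambda y-1\}$ has measure at least $\frac1{\Lambda+1}-Cy^{-1/2}\ge\frac1{\Lambda+2}$. Harnack's inequality for $\Lambda y-u$ gives $u(rz)\ge\Lambda y-3$ for $z\in Z(\tau)$. For such $z$, \eqref{U} yields $d(\omega(rz))\ge\gamma\Lambda y-C$.
\end{proof}

In the next two lemmas $t$ is small and $n=\lceil t^{-5/4}\rceil$. A quantity is called \emph{negligible} if its modulus is at most $\exp(-t^{-c})$ with an absolute $c>0$.

\begin{lemma}\label{laur}
Let $A\subset\T$ be closed, and let $F$ be analytic in $A(t)$ with $|F|\le1$. There is a Laurent polynomial $P$ such that $|P|\le C$ on $\T(2/n)$ and $P-F$ is negligible on $A(1/n)$.
\end{lemma}

\begin{proof}
Mollifying an indicator with a Gevrey bump, we get a function $0\le\chi\le1$ on $\T$ that equals $1$ on $\T\cap A(t/4)$, is supported in $A(t/2)$, and satisfies $|\chi^{(l)}|\le(Cl^2/t)^l$ for $l\ge1$. By Cauchy's estimates $\chi F$ obeys bounds of the same form. So its Fourier coefficients are $O(\exp(-c\sqrt{t|j|}))$.

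Let $P$ be the partial Fourier sum of order $n$. Then $P-\chi F$ is negligible on $\T$. Thus $|P|\le2$ on $\T$, and, the degree being at most $n$, $|P|\le C$ on $\T(2/n)$. It remains to apply the two constants theorem to $P-F$ in both components of $B(\zeta,2/n)\setminus\T$, for $\zeta\in A$.
\end{proof}

\begin{definition}
Let $t=e^{-\eta}$. A triple $(f,A,W)$ is an $(x,\eta)$-\emph{configuration} if
\begin{enumerate}
\item $f$ is analytic for $|z|<1+t$, and $W\subset\C$ is finite;
\item $A$ is a union of non-overlapping closed arcs of one length, which lies in $[t/2,t]$;
\item on each component of $A(t)$ we have $|f-w|\le e^{-x}$ for some $w\in W$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{ins}
Let $(f,A,W)$ be an $(x,\eta)$-configuration, where $\eta$ is large and $11\eta\le x\le\eta^2$. Let $G$ be a pattern with target $T$ and parameters $(y,\tilde y,\tau,\sigma)$, where $y=x-10\eta$ and $1\le\tilde y\le\eta^2$. Put $\rho=e^{\eta-x}$, and let
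\[
\tilde x\le x+\tilde y-2\eta,\qquad \tilde\eta\ge\tfrac74\eta+\log(1/\tau).
\]
Then there is an $(\tilde x,\tilde\eta)$-configuration $(\tilde f,\tilde A,W+\rho T)$ such that
\[
\|\tilde f-f\|_s+\max_{\overline\D}|\tilde f-f|\le t,\qquad|\tilde f'(0)-f'(0)|\le e^{-2\eta^2}.
\]
Every arc of $\tilde A$ lies in an arc of $A$, all arcs of $A$ contain the same number of them, and $m(\tilde A)\ge(1-t^{1/3})\,\sigma\,m(A)$.
\end{lemma}

\begin{proof}
Put $\tilde t=e^{-\tilde\eta}$ and $k=\lceil t^{-3/2}\rceil$. Note that $\rho(\sup|G|+\|G\|_s)\le y^4t^9\le t^8$. On $A(t)$ define $\lambda_0=G^{-1}((f-w)/\rho)$, where $w\in W$ is the point belonging to the component. Then $|\lambda_0|\le Ct$. By Lemma \ref{laur} there are Laurent polynomials $\lambda$ and $\chi$ with $|\lambda|\le Ct$ and $|\chi|\le C$ on $\T(2/n)$, such that $\lambda-\lambda_0$ and $\chi-1$ are negligible on $A(1/n)$. Put
\[
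\psi(z)=\frac{z^k+\lambda(z)}{1+z^k\,\overline{\lambda(1/\bar z)}} .
\]
In the ring $1-1/n\le|z|\le1+1/k$ this function is analytic and $|\psi'|\le Ck$. On $\T$ we have $|\psi|=1$. On the inner circle $z^k$ is negligible, and hence so is $\psi-\lambda$. By the maximum principle $|\psi|\le1$ between the inner circle and $\T$. Since $k\tilde t\le2\tau t^{1/4}$, the function
\[
g=\rho\chi\cdot(G\circ\psi-G\circ\lambda)
\]
is analytic for $1-1/n\le|z|<1+\tilde t$. It is negligible on the inner circle.

Write $g=g_++g_-$, where $g_-$ contains the negative powers of the Laurent series, and put $\tilde f=f+g_+$. Both $g_-$ and $g_+'(0)$ are given by Cauchy integrals over the inner circle. So $g_+'(0)$ is negligible, and $g_-$ is negligible for $|z|\ge1-1/(2n)$. In particular $|g_+|\le Ct^8$ on $\overline\D$. Since $f=w+\rho G(\lambda_0)$, we also get
\begin{equation}\label{new}
\tilde f=w+\rho\,G\circ\psi+\text{negligible}\qquad\text{on }A(\tilde t).
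\end{equation}

For $z=e^{i\vartheta}$ we have $\arg\psi=k\vartheta+2\arg(1+\lambda z^{-k})$, whence
\begin{equation}\label{arg}
\frac{d\arg\psi}{d\vartheta}=k(1+O(t)).
\end{equation}
Composition with $\psi$ and multiplication by $\chi$ thus have norms at most $Ck$ and $Cn$ on $L^2(\T)$ and on the Sobolev space $W^{1,2}(\T)$. By interpolation the same holds for the norm $\|\cdot\|_s$. The $C^1$ norm of $\rho\,G\circ\lambda$ is at most $Cnt^8$. Hence $\|g_+\|_s\le\|g\|_s\le Cnkt^8\le t/2$.

By \eqref{arg}, on each arc $J$ of $A$ the function $\psi$ makes at least $ct^{-1/2}$ full turns, and
\[
m(J\cap\psi^{-1}(Z))\ge(1-Ct^{1/2})\,\sigma\,m(J).
\]
Divide the arcs of $A$ into equal arcs with length in $[\tilde t/2,\tilde t]$, and keep those that meet $\psi^{-1}(Z)$. Then discard some of them, so that the number kept in each $J$ equals the least of these numbers. The result is $\tilde A$, and it has the required measure. Since $|\psi'|\le Ck$, the function $\psi$ maps $\tilde A(\tilde t)$ into $Z(\tau)$. So on each component of $\tilde A(\tilde t)$ the function $G\circ\psi$ is within $e^{-\tilde y}$ of a single point $v\in T$. By \eqref{new}, there
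\[
|\tilde f-w-\rho v|\le\rho e^{-\tilde y}+e^{-3\eta^2}\le e^{-\tilde x}.\qedhere
\]
\end{proof}

\section{Uniqueness theorem and its sharpness}

We now prove the two main theorems.

\begin{theorem}\label{uniq}
Let $0\le\alpha<1$, $a\ge0$ and $0<p<(1+a)p_\alpha$. Let $E\subset\T$ satisfy $M_{h_a}(E)>0$, and let $K\subset\C$ be a compact set with $M_{\varphi_p}(K)=0$. Let $f\in\Da$. Suppose that every point of $E$ is the non-tangential limit of a sequence along which $\dist(f,K)\to0$. Then $f$ is constant.

In particular, $f$ is constant if $\dist(f(z_n),K)\to0$ for a sequence $\{z_n\}$ that approaches $E$.
\end{theorem}

\begin{proof}
Write $h=h_a$. Since $\log_2\frac2{1+s}=1/p_\alpha<1$, we can choose $0<\beta<s$ and $\theta$ with
\[
\log_2\frac2{1+\beta}<\theta<1,\qquad p\theta<1+a .
\]
Suppose that $f$ is not constant. Apply Lemma \ref{red} with $\eps<M_h(E)$, and replace $f$ and $E$ by $f\circ\omega$ and $\omega^{-1}(E\cap F)$. Multiply $f$ and $K$ by a small constant. We may then assume that
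\[
|f(z)-f(z')|\le|z-z'|^\beta\ \text{ on }\overline\D,\qquad f(E)\subset K,\qquad M_h(E)>0 .
\]

Let $W$ have $N$ points, let $\delta\le e^{-e}$, and put $Q=\{\zeta\in\T:\dist(f(\zeta),W)\le\delta\}$. For $\delta\le t\le1$, a maximal $t$-separated subset of $Q$ has at least $M_h(Q)/h(t)$ points. Hence $m(\T\cap Q(t))\ge c\,tM_h(Q)/h(t)$. On $\T\cap Q(t)$ we have $\dist(f,W)\le2t^\beta$. Integrate against $dt/t$ and use Lemma \ref{prox}:
\[
cM_h(Q)\int_\delta^1\frac{dt}{h(t)}\le\frac1\beta\int_\T\log^+\frac2{\dist(f,W)}\,dm\le CN^\theta .
\]
Therefore
\begin{equation}\label{cont}
M_h(Q)\le CN^\theta\Big(\log\log\frac1\delta\Big)^{-1-a}.
\end{equation}

Now let $0<\eps<1$, and cover $K$ by disks with $\sum\varphi_p(r_i)<\eps$. For $l\ge0$ consider the disks with $2^l\le\log\log(1/r_i)<2^{l+1}$. There are at most $\eps2^{(l+1)p}$ of them, and every disk occurs for some $l$. Apply \eqref{cont} to their centres, with $\log\log(1/\delta)=2^l$, and sum over $l$:
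\[
M_h(E)\le C\eps^\theta\sum_{l\ge0}2^{l(p\theta-1-a)}\le C\eps^\theta .
\]
As $\eps$ is arbitrary, this contradicts $M_h(E)>0$.
\end{proof}

\begin{theorem}\label{ex}
Let $0\le\alpha<1$, $a\ge0$ and $p>(1+a)p_\alpha$. There are a compact set $E\subset\T$ with $M_{h_a}(E)>0$, a compact set $K\subset\mathbb R$ with
\[
N_K(r)=O\big((\log\log1/r)^p\big),\qquad r\to0,
\]
and a non-constant $f\in\Da$, continuous on $\overline\D$, such that $f(E)\subset K$. Moreover, some sequence $\{z_n\}$ approaches $E$ and satisfies
\[
\sum_n\dist(f(z_n),K)^2<\infty .
\]
\end{theorem}

\begin{proof}
Choose $\eps>0$ so small that the number $q>0$ defined by $q^{1+a}=(1-11\eps)\gamma$ satisfies $q^p>2$. Let $j_0$ be large. The constants below do not depend on $j_0$. Put $x_{j_0}=\exp(q^{j_0})$, and start from the $(x_{j_0},\eps x_{j_0})$-configuration
\[
f_0(z)=\tfrac12e^{-x_{j_0}}z,\qquad A_0=\T,\qquad W_0=\{0\}.
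\]

\emph{The cycles.} For $j\ge j_0$, the $j$-th cycle turns an $(x_j,\eps x_j)$-configuration into an $(x_{j+1},\eps x_{j+1})$-configuration by repeated use of Lemma \ref{ins}.

Its first step uses the pattern of Lemma \ref{twopt} with $\Lambda=q^j$, and
\[
\tilde x=(1-10\eps)\gamma q^jx_j,\qquad\tilde\eta=(C_1+1)x_j .
\]
Let $R_j=\tilde x/\tilde\eta$, so that $R_j\asymp q^j$. Then come $l_j=\lfloor\eps R_j/7\rfloor$ steps with the pattern of Lemma \ref{onept}, and
\[
\tilde x=2x-14\eta,\qquad\tilde\eta=2\eta .
\]
Each of them lowers $x/\eta$ by $7$, so this ratio stays at least $(1-\eps)R_j>1/\eps$. Call the final value of $\tilde x$ by the name $x_{j+1}$. In the last step we take the larger value $\tilde\eta=\eps x_{j+1}$, as Lemma \ref{ins} permits. Thus
\begin{equation}\label{xj}
q^{1+a}\le\frac{x_{j+1}}{2^{l_j}q^jx_j}\le\gamma,\qquad\text{and hence}\qquad\log x_j\asymp q^j .
\end{equation}
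Throughout the cycle $x\ge11\eta$, the ratios $x/\eta$ and $\tilde y/\eta$ are $O(q^j)$, and $y\ge\eta\ge\eps\exp(cq^j)$. So for large $j_0$ all the hypotheses of Lemmas \ref{onept}, \ref{twopt} and \ref{ins} are met.

Number all the configurations consecutively as $(f_\nu,A_\nu,W_\nu)$, $\nu\ge0$. Let $\eta_\nu$, $t_\nu$, $\rho_\nu$ and $T_\nu$ be the data of the step applied to the $\nu$-th one. Note that $\eta_{\nu+1}\ge2\eta_\nu$.

\emph{The set $E$.} The first step of the $j$-th cycle multiplies $1/m(A)$ by at most $q^j(1+2q^{-j})(1-t^{1/3})^{-1}$. Every other step multiplies it by at most $2(1-2/y)^{-1}(1-t^{1/3})^{-1}$. For large $j_0$ the product, over all steps, of the factors other than $q^j$ and $2$ is at most $2$. By \eqref{xj},
\[
\prod_{i=j_0}^{j-1}2^{l_i}q^i\le\frac{x_j}{x_{j_0}}\,q^{-(1+a)(j-j_0)}\le x_jq^{-(1+a)j}.
\]
Suppose that step $\nu$ is the $i$-th step of the $j$-th cycle, $0\le i\le l_j$. Then $\eta_\nu\asymp2^ix_j$ and $\log\eta_\nu\asymp q^j$, so
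\begin{equation}\label{dens}
\frac1{m(A_{\nu+1})}\le2^{i+1}x_jq^{-aj}\le C\eta_\nu(\log\eta_\nu)^{-a}=C\,\frac{h_a(t_\nu)}{t_\nu}.
\end{equation}
Let $E=\bigcap A_\nu$, and let $\mu$ be the weak limit of normalized length on $A_\nu$. It gives equal mass to all arcs of each $A_\nu$. A disk of radius $r\in[t_{\nu+1},t_\nu)$ meets arcs of $A_{\nu+1}$ of total length at most $Cr$. By \eqref{dens}, its mass is at most $Ch_a(r)$. Hence $M_{h_a}(E)>0$.

\emph{The function $f$.} The functions $f_\nu$ converge, uniformly on $\overline\D$ and in the norm $\|\cdot\|_s$, to a function $f\in\Da$, and $|f-f_\nu|\le2t_\nu$. This function is not constant, because
\[
|f'(0)-f_0'(0)|\le2e^{-2\eta_0^2}<\tfrac12e^{-x_{j_0}}=f_0'(0).
\]

\emph{The set $K$.} Put $K=\{\sum_\nu\rho_\nu v_\nu:\ v_\nu\in T_\nu\}$. Since $\rho_\nu\le t_\nu^{10}$, every point of $W_\nu$ is within $t_\nu$ of $K$. Therefore
\[
\dist(f,K)\le4t_\nu\qquad\text{on }\overline\D\cap A_\nu(t_\nu),
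\]
and $f(E)\subset K$. Let $\{z_n\}$ consist of the points $(1-t_\nu/2)\zeta$, where $\nu\ge0$ and $\zeta$ is the midpoint of an arc of $A_\nu$. This sequence approaches $E$. It has $O(1/t_\nu)$ points for each $\nu$, so $\sum\dist(f(z_n),K)^2\le C\sum t_\nu<\infty$.

Only the first step of a cycle has a two-point target. Thus, with a real constant $c_*$,
\begin{equation}\label{K}
K=c_*+\Big\{\sum_{j\ge j_0}\pm b_j\Big\},\qquad b_j=e^{-(1-\eps)x_j}.
\end{equation}
If $2b_{j+1}<r\le2b_j$, then $N_K(r)\le2^j\le q^{pj}$, while $\log\log(1/r)\ge cq^j$ by \eqref{xj}. This is the required bound.
\end{proof}

Applying Theorem \ref{ex} with a slightly smaller exponent, we can also have $M_{\varphi_p}(K)=0$. So Theorem \ref{uniq} fails for every $p>(1+a)p_\alpha$. The sets $K$ of Theorem \ref{ex} have zero logarithmic measure, and hence zero logarithmic capacity.

The hypothesis of \cite{V} on the set $E$ implies $M_{h_0}(E)>0$, and it is implied by $M_{h_a}(E)>0$ for any $a>0$. Letting $a\to0$, we see that the critical exponent under that hypothesis is exactly $p_\alpha$.

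\section{De-noising problem with non-random errors}

Let $S\in\Da$ be an unknown signal, and suppose that we observe
\begin{equation}\label{obs}
X_n=S(z_n)+e_n+\xi_n,\qquad n=1,2,\dots
\end{equation}
The $\xi_n$ are independent random variables with a known common law $P$ on $\C$. The $e_n$ form an unknown non-random sequence in a known compact set $\Delta$. The case $\Delta=\{0\}$ is the problem considered in \cite{V}. A constant signal can be confused with a constant error, so we normalize $S(0)=0$.

\begin{definition}
The signal \emph{can be restored} if there is a map $\mathcal R:\C^{\mathbb N}\to\Da$ with the following property. For every $S\in\Da$ with $S(0)=0$ and every sequence $e_n\in\Delta$, we have $\mathcal R(X_1,X_2,\dots)=S$ on an event of probability one.
\end{definition}

We need two classical facts. By Frostman's lemma \cite[Chapter II]{C2}, a Borel set of positive $M_h$ carries a non-zero measure $\mu$ with $\mu(B(w,r))\le h(r)$ for all disks. By Kakutani's theorem \cite{Ka}, if the $\xi_n$ are independent standard complex Gaussian variables and $\sum|u_n-v_n|^2<\infty$, then the sequences $(u_n+\xi_n)$ and $(v_n+\xi_n)$ have equivalent laws.

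\begin{theorem}
Let $0\le\alpha<1$, $a\ge0$ and $p>0$. Consider sequences $\{z_n\}$ that approach a set $E$ with $M_{h_a}(E)>0$, and compact sets $\Delta$ with
\[
N_\Delta(r)=O\big((\log\log1/r)^p\big),\qquad r\to0 .
\]
If $p<(1+a)p_\alpha/2$, the signal can be restored from \eqref{obs} for all such $\{z_n\}$ and $\Delta$ and for every law $P$. If $p>(1+a)p_\alpha/2$, there are such $\{z_n\}$ and $\Delta$ for which it cannot be restored when $P$ is the standard Gaussian law.
\end{theorem}

\begin{proof}
Let $2p<p'<(1+a)p_\alpha$. Since $N_{\Delta-\Delta}(2r)\le N_\Delta(r)^2$, we have $M_{\varphi_{p'}}(\Delta-\Delta)=0$. We may take for $E$ the largest set that $\{z_n\}$ approaches. It is a Borel set; let $\mu$ be a Frostman measure on it for the gauge $h_a$. By Lemma \ref{red}, each $S\in\Da$ has a non-tangential limit $S(\zeta)$ at $\mu$-almost every $\zeta$.

For $\zeta\in E$ let $n_1<n_2<\dots$ be the indices with $|\zeta-z_n/|z_n||<2(1-|z_n|)$. Let $m_k^\zeta$ be the empirical distribution of $X_{n_1},\dots,X_{n_k}$. Say that a function $S\in\Da$ with $S(0)=0$ \emph{fits} the observations if, for $\mu$-almost every $\zeta$, every vague limit point of the sequence $m_k^\zeta$ has the form $\nu*P$, where $\nu$ is a probability measure on $S(\zeta)+\Delta$.

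The true signal fits with probability one. Indeed, let $\nu_k^\zeta$ be the empirical distribution of the numbers $S(z_{n_i})+e_{n_i}$, $i\le k$. Apply the strong law of large numbers to a countable dense family of continuous test functions with compact support. It shows that for fixed $\zeta$, almost surely, $m_k^\zeta-\nu_k^\zeta*P\to0$ vaguely. By Fubini's theorem, almost surely this holds for $\mu$-almost all $\zeta$. Wherever $S(\zeta)$ exists, the measures $\nu_k^\zeta$ have uniformly bounded supports, and their limit points are carried by $S(\zeta)+\Delta$.

At most one function fits. Suppose that $S_1$ and $S_2$ do. For $\mu$-almost every $\zeta$ we get $\nu_1*P=\nu_2*P$, with $\nu_i$ carried by $S_i(\zeta)+\Delta$. The Fourier transforms of $\nu_1$ and $\nu_2$ are real analytic. They agree near the origin, where the transform of $P$ does not vanish. So $\nu_1=\nu_2$, and $S_1(\zeta)-S_2(\zeta)\in\Delta-\Delta$. A set of full $\mu$-measure has positive $M_{h_a}$. By Theorem \ref{uniq}, $S_1-S_2$ is constant, and hence it is zero. We let $\mathcal R$ be the function that fits if there is one, and $0$ otherwise.

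Now let $2p>(1+a)p_\alpha$. Take $f$, $K$ and $\{z_n\}$ from the proof of Theorem \ref{ex} with the exponent $2p$, and put $S=f-f(0)$. In the notation of \eqref{K}, let
\[
K_1=c_*-f(0)+\Big\{\sum_{j\text{ even}}\pm b_j\Big\},\qquad
K_2=\Big\{\sum_{j\text{ odd}}\pm b_j\Big\},\qquad\Delta=K_1\cup K_2 .
\]
For $2b_{j+1}<r\le2b_j$ we have $N_\Delta(r)\le C2^{j/2}\le C(\log\log1/r)^p$. Since $K-f(0)=K_1-K_2$, there are $e_n'\in K_1$ and $e_n\in K_2$ with
\[
\sum_n|S(z_n)+e_n-e_n'|^2=\sum_n\dist(f(z_n),K)^2<\infty .
\]
By Kakutani's theorem, the signal $S$ with errors $e_n$ and the signal $0$ with errors $e_n'$ produce observations with equivalent laws. As $S\not\equiv0$, no map $\mathcal R$ can restore both.
\end{proof}

\end{document}
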